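# When Is Learning Free? A Sharp Threshold for Data-Driven Pricing of a New Product

Claude

*Autonomous unpublished manuscript*

A firm that launches a product must set prices before it knows the market size $m$, the innovation coefficient $p$ or the imitation coefficient $q$. Zhang, Ahn and Uichanco (2022) study this problem in the Markovian Bass model and report upper and lower regret bounds of order $\ln m$. We ask how far their guarantee can be improved when the price response is $e^{-r}$, prices are nonnegative and the horizon $T$ is fixed. The answer depends on the sign of
$$\Gamma=(1-pT)(1+qT)-e .$$
If $\Gamma>0$, a policy that knows none of $p,q,m$ has regret converging to an explicit finite constant as $m\to\infty$, and this constant is locally minimax optimal. If $\Gamma\le0$, no policy has regret $o(m^{4/7})$ uniformly near $(p,q)$. Near the threshold, the minimax regret over instances with $\Gamma\ge\gamma\ge0$ is $\Theta(\min\{m^{4/7},\gamma^{-4}\})$. When $\Gamma>0$, order $\sqrt m$ price changes are necessary and sufficient for bounded regret.

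*Key words:* Bass adoption model, Demand learning, Bounded regret, Price floor

## 1. Introduction

Many new products are given away at first. The firm forgoes early revenue because early adopters recruit later ones. A free launch has a second benefit. While the best price sits at its lower limit, a moderate forecasting error does not change it, so the firm collects data without making a pricing mistake.

This benefit arrives when it is most needed. The right launch price depends on demand at the end of the season, and early sales say little about that. We show that the presence of a free launch phase decides whether the cost of ignorance stays bounded or grows as a power of the market size.

Our starting point is Zhang, Ahn and Uichanco (2022), henceforth ZAU. They argue that learning in the Markovian Bass model comes "for free," in the sense that no deliberate experiments are needed. They state an $\mathcal O(\ln m)$ regret bound, attained with $\mathcal O(\ln m)$ price changes, and an $\Omega(\ln m)$ lower bound. Their general model permits negative prices. Their lower bound uses the response $e^{-r}$ and nonnegative prices, and we make these two assumptions throughout. Our contributions are as follows.

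- *Bounded regret with the optimal constant.* We give a policy, Seed-MLE, whose only input is $T$. When $\Gamma>0$, its regret against the optimal informed policy converges to an explicit number $C^*(p,q)$. No policy has a smaller local minimax limit (Theorems 2 and 3). In particular, the $\Omega(\ln m)$ bound of ZAU fails for some $p$ and $T$ (Proposition 1).
- *A sharp threshold.* Regret can be bounded uniformly near $(p,q)$ if and only if $\Gamma>0$. As the guaranteed margin $\gamma$ decreases to zero, the minimax regret grows like $\gamma^{-4}$ until it reaches $m^{4/7}$. The bounds match up to constants, and Seed-MLE attains them without knowing $\gamma$ (Theorem 1 and Corollary 1).
- *Limited price changes.* Any policy that uses $K$ prices has regret at least $cm/K^2-C$, even with complete information. For $\Gamma>0$, revising the price at the 4th, 9th, 16th, … sale gives bounded regret (Theorem 4).

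For fixed $\Gamma<0$ we prove a polynomial lower bound but do not determine the optimal order.

### 1.1. Review of related literature

**1.1.1. Pricing under product diffusion.** Robinson and Lakhani (1975) added an exponential price response to the model of Bass (1969). Dolan and Jeuland (1981) and Kalish (1983) characterized optimal deterministic price paths, and Jain et al. (1995) studied free samples. Bouhmady et al. (2026) solve the deterministic problem with a price band and obtain a clipped feedback rule. The deterministic path in Section 3 has that form, and we do not claim it as new. These papers do not consider learning.

**1.1.2. Pricing with demand learning.** Besides ZAU, the closest work is Agrawal et al. (2021). With $m$ known, they prove an $\tilde{\mathcal O}(m^{2/3})$ upper bound and, under restrictions on the policy, an $\Omega(m^{2/3})$ lower bound. They also point out the conflict with a preprint of ZAU. Their benchmark is the unconstrained optimal price curve, whereas ours obeys the same floor as the seller. On the region $\Gamma\ge0$ we obtain smaller rates, although $m$ is unknown.

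Broder and Rusmevichientong (2012) prove a logarithmic lower bound for well-separated stationary demand. Learning can be made cheaper by inventory dynamics (den Boer and Zwart 2015) or by offline data (Bu et al. 2022). Cheung et al. (2017) study learning with few price changes. For known demand, Vera et al. (2021) and Wang and Wang (2022) obtain bounded loss by re-solving. Our accounting of regret through Bellman residuals follows the same idea.

**1.1.3. Estimation of adoption processes.** Baek et al. (2021) use Fisher information to show that market size is hard to estimate early in a diffusion. Our estimator uses the parametrization in which ZAU show that the likelihood is concave. Our lower bounds use Le Cam's two-point method and the Hájek–Le Cam local minimax argument (see van der Vaart 1998).

### 1.2. Preliminaries

We fix $T>0$ and a compact set $\mathcal P\subset(0,\infty)^2$ of pairs $(p,q)$. Positive constants $c,C$, and those implicit in $\mathcal O$ and $\Theta$, depend only on $T$ and $\mathcal P$ unless stated otherwise. They may change from line to line. We write $x^+=\max\{x,0\}$ and $\phi(y)=(1,y,y^2)^\top$, and we set $0^{-4}=\infty$.

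## 2. The model

### 2.1. The adoption process

An instance is $\theta=(p,q,m)$, where $m$ is a positive integer. Let
$$A(y)=(1-y)(p+qy),\qquad \xi(d)=mA(d/m).$$
At time $t$ the seller posts a price $r_t\ge0$. We call $u_t=e^{-r_t}\in(0,1]$ the *effort*. Cumulative sales $D_t$ start at zero and increase by one with intensity $\xi(D_{t-})u_t$. We put $Y_t=D_t/m$.

Let $t_k$ be the time of sale $k$, with $t_0=0$. We construct the process from independent unit exponential variables $\eta_j$. Sale $j+1$ occurs when $\int_{t_j}^t u_s\,ds$ reaches
$$Z_j=\eta_j/\xi(j).$$
The law of $(Z_j)$ does not depend on the policy.

### 2.2. The seller's problem

A policy $\pi$ chooses $r_t$ as a measurable function of the history before $t$ and an independent random seed. Its expected revenue and regret are
$$R_\theta(\pi)=\mathbb E_\theta\int_0^T r_t\,dD_t,\qquad \mathrm{Regret}_\theta(\pi)=\sup_{\pi'}R_\theta(\pi')-R_\theta(\pi).$$
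The benchmark therefore knows $\theta$ and also charges nonnegative prices. The construction above gives the following fact.

**(F)** For a given policy, the event $\{D_t<k\}$, and on that event the history up to $t$, are determined by the seed and $Z_0,\dots,Z_{k-1}$, in a way that does not depend on $\theta$.

## 3. Pricing with complete information

For a polynomial $f$ of degree at most two, a state $d$ and a remaining time $s$, let $\rho[f](d,s)=\ln\lambda$, where $\lambda$ is the larger root of
$$\lambda^2-\big(e-sf'(d)\big)\lambda+\tfrac12s^2f(d)f''(d)=0. \tag{3.1}$$
If there is no positive root, set $\rho[f](d,s)=0$. The definition is free of scale: $\rho[\xi](d,s)=\rho[A](d/m,s)$. We abbreviate $\rho[A]$ to $\rho$.

Take $f=A$ and $(y,s)\in[0,1]\times[0,T]$. The constant term of (3.1) is negative unless $s=0$ or $y=1$. In those cases it is zero and $e-sA'(y)\ge e$. So the larger root is positive and simple. Hence $\rho[f](y,s)$ is smooth in $(y,s,f)$, with bounded derivatives, while the coefficients of $f$ are within $c$ of those of $A$.

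For $y<1$, let $\bar w\in[y,1)$ be the unique solution of $e(\bar w-y)=sA(\bar w)$. Expanding $A(\bar w)$ around $y$ shows that $eA(y)/A(\bar w)$ solves (3.1). Thus
$$\rho(y,s)=\ln\big(eA(y)/A(\bar w)\big). \tag{3.2}$$
This is the classical deterministic price without a floor. At $(y,s)=(0,T)$, the left side of (3.1) equals $\Gamma$ when $\lambda=1$. The smaller root is negative and bounded, so
$$-\rho(0,T)\text{ has the sign of }\Gamma,\qquad c|\Gamma|\le|\rho(0,T)|\le C|\Gamma|. \tag{3.3}$$
Thus $\Gamma>0$ means that an informed seller would like to pay the first adopters.

To impose the floor, define
$$\tau(y,w)=\int_y^w\max\Big\{\frac1{A(x)},\frac e{A(w)}\Big\}dx,\qquad \Phi(z)=\max_{r\ge0}e^{-r}(r+z).$$
The maximizer is $r=(1-z)^+$. We have $\Phi(z)=e^{z-1}$ for $z\le1$ and $\Phi(z)=z$ for $z\ge1$.

**Lemma 1.** *For $y<1$, the function $\tau(y,\cdot)$ increases strictly from $0$ to $\infty$ on $[y,1)$. There is a $C^1$ function $v$ on $[0,1]\times[0,T]$ with $v(y,0)=0$ and $v_s=A(y)\Phi(v_y)$, such that $z:=v_y$ is $C^1$ in $(y,s,p,q)$. Where $\rho\ge0$ we have $z=1-\rho$. Where $\rho<0$ we have $0<z-1\le C|\rho|$.*

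Let $X$ solve $\tau(0,X)=T$, and set
$$H=A(X)/e,\qquad F=\min\{y\ge0:A(y)\ge H\}.$$
The *fluid path* $y_t$ is defined by $\tau(y_t,X)=T-t$. The proof of Lemma 1 shows that $X$ is continuous in $(p,q)$ and that
$$\dot y_t=A(y_t)u_t^\circ,\qquad u_t^\circ:=\min\{1,H/A(y_t)\}=e^{-\rho(y_t,T-t)^+}. \tag{3.4}$$
The product is free until a fraction $F$ has adopted. It then sells at the constant rate $H$ until a fraction $X$ has adopted. Along the path, $\rho<0$ for $y_t<F$ and $\rho>0$ for $y_t>F$. In particular, $F>0$ exactly when $\Gamma>0$.

Define the *loss* of a policy by
$$\ell(r,z)=\Phi(z)-e^{-r}(r+z)\ge0,\qquad L(\pi)=\mathbb E\int_0^T\xi(D_t)\,\ell\big(r_t,z(Y_t,T-t)\big)\,dt .$$

**Lemma 2.** *For every policy and every instance with $(p,q)\in\mathcal P$:*

*(a) $|\mathrm{Regret}(\pi)-L(\pi)|\le C$.*

*(b) $\mathbb E\sup_t|Y_t-y_t|^2+\mathbb E\int_0^T(u_t-u^\circ_t)^2dt\le C(1+\mathrm{Regret}(\pi))/m$.*

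*(c) Along any sequence of such instances and policies with $m\to\infty$ and bounded regret, $\mathrm{Regret}(\pi)-L(\pi)\to0$.*

## 4. Data-driven pricing with unknown parameters

### 4.1. Parameter estimation

After $k\ge3$ sales, let $\hat\xi_k$ maximize
$$\sum_{j<k}\big[\ln f(j)-f(j)Z_j\big]$$
over polynomials $f$ of degree at most two that are positive at $0,\dots,k-1$. The objective is strictly concave and tends to $-\infty$ at the boundary and at infinity. So the maximizer exists and is unique.

The following notation is used only in the analysis. Define the error vector $\beta_k$ by $\hat\xi_k(my)/m=A(y)+\beta_k^\top\phi(y)$, and let
$$\psi_j=\frac{\phi(j/m)}{A(j/m)},\qquad J_k=\sum_{j<k}\psi_j\psi_j^\top,\qquad \zeta_k=J_k^{-1/2}\sum_{j<k}\psi_j(1-\eta_j).$$
The vector $\zeta_k$ has mean zero and identity covariance. By Rosenthal's inequality, each of its moments is bounded by a constant depending only on the order of the moment.

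Fix $\bar y<1$ with $\int_0^{\bar y}dy/A(y)\ge2T$ throughout $\mathcal P$, and put $\bar k=\lceil\bar ym\rceil$. Let $G$ be the event that $\sum_{j<\bar k}Z_j>T$ and that
$$|\zeta_k|\le m^{1/14},\qquad k/2\le\sum_{j<k}\eta_j\le2k\qquad\text{for all }\sqrt m\le k\le\bar k .$$
Since $u_t\le1$, we have $D_T<\bar k$ on $G$.

**Lemma 3.** *For large $m$, $\mathbb P(G^c)\le Cm^{-2}$. On $G$, for $\sqrt m\le k\le\bar k$ and $y=k/m$,*
$$|\beta_k|\le\frac{C|\zeta_k|}{\sqrt{my^5}},\qquad |J_k^{1/2}\beta_k-\zeta_k|\le\frac{C|\zeta_k|^2}{\sqrt k}.$$

### 4.2. Pricing policies

**Seed-MLE.**

1. Charge zero up to and including the first sale $k\ge3$ for which $k(t_k/T)^6\ge1$.
2. At every later time $t$, charge $\rho[\hat\xi_k](k,T-t)^+$, where $k=D_{t-}$.

The first step gives away about $m^{6/7}$ units without knowing $m$. The second may continue to charge zero for much longer.

**Seed-MLE-Limited($\alpha$), for $\alpha\ge2$.** Check the stopping rule and recompute the price only immediately after sales numbered $\lceil i^\alpha\rceil$, $i=2,3,\dots$. Hold the price fixed in between. This policy makes at most $m^{1/\alpha}$ price changes.

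## 5. Analysis of the policies

### 5.1. Fundamental limits

The first bound applies even to a seller who knows that the instance is one of two.

**Theorem 1.** *There are $c,C,\delta_0>0$ with the following property. Let $\theta=(p,q,m)$ with $(p,q)\in\mathcal P$, and suppose $\delta:=\max\{\Gamma(p,q),m^{-1/7}\}\le\delta_0$. Then there is an instance $\theta'=(p',q',m')$ with*
$$\Gamma(p',q')>\Gamma(p,q),\qquad m'>m,\qquad |p'-p|+|q'-q|+|m'/m-1|\le C\delta,$$
*such that every policy satisfies $\max\{\mathrm{Regret}_\theta(\pi),\mathrm{Regret}_{\theta'}(\pi)\}\ge c\,\delta^{-4}$.*

For $\Gamma>0$, define
$$I(y)=\int_0^y\frac{\phi(x)\phi(x)^\top}{A(x)^2}dx,\qquad g(y)=\frac{\phi(y)}{A(y)}-\frac{\phi(X)}{A(y)+q(X-y)^2},$$
$$C^*(p,q)=\frac12\int_F^X g(y)^\top I(y)^{-1}g(y)\,dy. \tag{5.1}$$
Because $F>0$, this number is finite, positive and continuous in $(p,q)$. Here $I(y)$ is the Fisher information per unit of market size. The vector $g(y)$ is the sensitivity of the price to the coefficients of $A$.

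**Theorem 2.** *Fix $(p,q)$ with $\Gamma>0$. Let $\mathcal N_n(B)$ be the set of instances with $|p'-p|,\ |q'-q|,\ |m'/n-1|\le B/\sqrt n$. Then*
$$\lim_{B\to\infty}\ \liminf_{n\to\infty}\ \inf_\pi\sup_{\theta'\in\mathcal N_n(B)}\mathrm{Regret}_{\theta'}(\pi)\ \ge\ C^*(p,q).$$

### 5.2. Regret of Seed-MLE

**Theorem 3.** *Let $(p,q)\in\mathcal P$, and let $\pi$ be Seed-MLE.*

*(a) If $\Gamma\ge0$, then $\mathrm{Regret}(\pi)\le C\min\{m^{4/7},\Gamma^{-4}\}$. If $\Gamma<0$, then $\mathrm{Regret}(\pi)\le Cm^{6/7}$.*

*(b) As $m\to\infty$, $\mathrm{Regret}(\pi)\to C^*(p,q)$, uniformly on compact subsets of $\{\Gamma>0\}$. Hence Theorem 2 holds with equality.*

**Corollary 1.** *(a) Some policy has regret bounded uniformly over $m$ and over a neighborhood of $(p,q)$ if and only if $\Gamma(p,q)>0$. If $\Gamma(p,q)\le0$, no policy has regret $o(m^{4/7})$ uniformly over a neighborhood.*

*(b) Suppose the interior of $\mathcal P$ meets $\{\Gamma=0\}$. There are $\gamma_0>0$ and $n_0$ such that, for $0\le\gamma\le\gamma_0$ and $n\ge n_0$,*
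$$\inf_\pi\ \sup\big\{\mathrm{Regret}_\theta(\pi):(p,q)\in\mathcal P,\ \Gamma\ge\gamma,\ n\le m\le2n\big\}=\Theta\big(\min\{n^{4/7},\gamma^{-4}\}\big).$$

Theorem 2 of ZAU concerns prices in $[0,2)$ and $q\in[1/4,5/4]$, and it places no condition on $p$ or $T$. The next example shows that some condition is needed.

**Proposition 1.** *Let $T=10$ and $p=0.01$, and restrict both seller and benchmark to prices in $[0,2)$. Seed-MLE with prices capped at $1.95$ has regret bounded uniformly in $m$ and $q\in[1/4,5/4]$.*

### 5.3. Regret with limited price changes

**Theorem 4.** *Let $(p,q)\in\mathcal P$.*

*(a) Any policy that uses at most $K$ distinct prices on each sample path has regret at least $cm/K^2-C$, even if it knows $\theta$.*

*(b) If $\Gamma\ge0$, Seed-MLE-Limited($\alpha$) has regret at most $C_\alpha\big(\min\{m^{4/7},\Gamma^{-4}\}+m^{1-2/\alpha}\big)$, where $C_\alpha$ also depends on $\alpha$.*

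Thus, in this model, $\mathcal O(\ln m)$ price changes force regret $\Omega(m/\ln^2m)$. For $\Gamma>0$, order $\sqrt m$ changes are necessary and sufficient for bounded regret. At $\Gamma=0$, order $m^{3/14}$ changes are necessary and sufficient for regret $\mathcal O(m^{4/7})$.

### 5.4. Discussion of when learning is free

The rates have a simple informal explanation. At penetration $y$, the seller has $my$ observations with which to estimate the curvature of $A$, and curvature has affected demand only by order $y^2$. The squared pricing error is therefore about $1/(my^5)$. Errors cost almost nothing before the free phase ends, which near the threshold happens at $y$ of order $\Gamma$. The total loss is then about $\int_\Gamma^1y^{-5}dy$, which is of order $\Gamma^{-4}$.

At $\Gamma=0$, staying at zero until penetration $y$ costs order $my^3$. Balancing this against $y^{-4}$ gives $y=m^{-1/7}$.

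## 6. Conclusion

With exponential price response and nonnegative prices, the inequality $(1-pT)(1+qT)>e$ separates bounded from polynomial local minimax regret. Where it holds, one simple policy attains the optimal constant. At the threshold, the same policy attains the optimal order $m^{4/7}$ over instances with $\Gamma\ge0$. We have not treated other price responses, an unknown price response, or the leading constant at the threshold.

# Electronic companion: Proofs

## EC.1. Proof of Lemma 1

For $y\le w<1$, let $b$ be the least $x\in[y,w]$ with $A(x)\ge A(w)/e$. By concavity, this inequality holds on all of $[b,w]$. The two terms in the integrand of $\tau$ agree at no more than two points. Dominated convergence therefore shows that $\tau$ is $C^1$ in $(y,w,p,q)$, with
$$\tau_y=-\max\Big\{\frac1{A(y)},\frac e{A(w)}\Big\},\qquad 
\tau_w=\frac{e\,[A(w)-A'(w)(w-b)]}{A(w)^2}\ge\frac{eA(b)}{A(w)^2}\ge\frac1{A(w)}.$$
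The first inequality holds because a tangent lies above a concave function. So $\tau(y,\cdot)$ increases from $0$ to $\infty$, and $\tau(y,w)=s$ has a unique solution $w=w(y,s)$, which is $C^1$ in $(y,s,p,q)$.

Define
$$\omega=\frac{A(w)}{eA(y)},\qquad v(y,s)=\int_y^w\Big(\ln\frac{eA(x)}{A(w)}\Big)^+dx .$$
Clearly $v(y,0)=0$. The derivative of the integral in $w$ is $1-(w-b)A'(w)/A(w)=\tau_wA(w)/e$. The chain rule gives
$$v_s=A(y)\,\omega,\qquad v_y=-(-\ln\omega)^++\max\{\omega,1\}=\Phi^{-1}(\omega).$$
This proves the differential equation. Since $\Phi^{-1}$ is $C^1$ on $(0,\infty)$, so is $z$ for $y<1$.

If $\omega\le1$, then $b=y$ and $s=e(w-y)/A(w)$. Hence $w=\bar w$ and $\omega=e^{-\rho}$. Conversely, if $\rho\ge0$, then (3.2) gives $\tau(y,\bar w)=s$, and again $w=\bar w$. Thus $\rho\ge0$ is equivalent to $\omega\le1$, and in that case $z=1-\rho$.

For $y\ge1/2$, $A$ decreases on $[y,1]$, so $\rho\ge1$. There $v_y=1-\rho$ and $v_s=Ae^{-\rho}$, and these formulas extend $v$ smoothly to $y=1$.

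If $\rho<0$, then $y<1/2$, $z=\omega>1$, and $A\ge A(y)$ on $[y,\bar w]$. Consequently
$$0\le\tau(y,\bar w)-s\le(\bar w-y)\Big(\frac1{A(y)}-\frac e{A(\bar w)}\Big)=s(e^{-\rho}-1).$$
As $\tau_w\ge c$, we get $|\bar w-w|\le C|\rho|$. Therefore $|\omega-e^{-\rho}|\le C|\rho|$ and $z-1\le C|\rho|$. ∎

Along the fluid path, $w=X$ and $\omega=H/A(y_t)$, which gives (3.4).

We record one derivative for later use. For $F<y<X$, the remaining fluid time is $s=e(X-y)/A(X)$. For $f$ near $A$, the calculation behind (3.2) gives $\rho[f](y,s)=\ln\big(sf(y)/(\bar w-y)\big)$, where $e(\bar w-y)=sf(\bar w)$. Implicit differentiation yields
$$\nabla_\beta\,\rho[A+\beta^\top\phi](y,s)\Big|_{\beta=0}=\frac{\phi(y)}{A(y)}-\frac{\phi(X)}{A(X)-(X-y)A'(X)}=g(y). \tag{E.1}$$

## EC.2. Proof of Lemma 2

(a) Apply Dynkin's formula to $mv(Y_t,T-t)$, which vanishes at $t=T$. Using $mv_s=\xi\,\Phi(z)$, we obtain
$$R(\pi)=mv(0,T)-L(\pi)+Q(\pi), \tag{E.2}$$
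where
$$Q(\pi)=\mathbb E\int_0^T\Big(m\big[v(Y_{t-}+\tfrac1m,T-t)-v(Y_{t-},T-t)\big]-z(Y_{t-},T-t)\Big)dD_t .$$
By Lemma 1, the integrand is $(z_y(Y_{t-},T-t)+o(1))/(2m)$ uniformly as $m\to\infty$, and it is always $\mathcal O(1/m)$. Thus $|Q(\pi)|\le C$. The informed policy $r_t=\rho(Y_{t-},T-t)^+$ has $L=0$, and every policy has $L\ge0$. Hence $|\sup_\pi R(\pi)-mv(0,T)|\le C$, which proves (a).

(b) The function $u\mapsto u(z-\ln u)$ has second derivative at most $-1$ on $(0,1]$. With $u_t^*=e^{-\rho(Y_t,T-t)^+}$, it follows that
$$\mathbb E\int_0^TA(Y_t)(u_t-u_t^*)^2dt\le2L/m. \tag{E.3}$$
Write $Y_t=\int_0^tA(Y_s)u_s\,ds+M_t$. Doob's inequality gives $\mathbb E\sup_tM_t^2\le C/m$. The function $A(y)e^{-\rho(y,s)^+}$ is Lipschitz in $y$. By (3.4) and Gronwall's inequality,
$$\sup_t|Y_t-y_t|\le C\Big(\sup_t|M_t|+\int_0^TA(Y_t)|u_t-u_t^*|\,dt\Big).$$
Cauchy–Schwarz and (E.3) give $\mathbb E\sup_t|Y_t-y_t|^2\le C(1+L)/m$.

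Since $A(y_t)\ge c$, we have $1\le C(A(Y_t)+|Y_t-y_t|^2)$. Also $|u_t-u_t^*|\le1$ and $|u^*_t-u^\circ_t|\le C|Y_t-y_t|$. Therefore
$$(u_t-u^\circ_t)^2\le CA(Y_t)(u_t-u^*_t)^2+C|Y_t-y_t|^2.$$
Integrate and use (a).

(c) Along a sequence with bounded regret, (b) and the uniform continuity of $z_y$ give
$$Q(\pi)=\tfrac12\,\mathbb E\int_0^Tz_y(Y_t,T-t)A(Y_t)u_t\,dt+o(1)=Q^\circ+o(1),$$
where $Q^\circ=\frac12\int_0^Tz_y(y_t,T-t)\dot y_t\,dt$ does not depend on the policy. Apply this to the informed policy in (a) and to a policy within $1/m$ of optimal. By (E.2), $\sup_\pi R(\pi)=mv(0,T)+Q^\circ+o(1)$. Subtracting (E.2) proves (c). ∎

## EC.3. Proof of Lemma 3

The 42nd moment gives $\mathbb P(|\zeta_k|>m^{1/14})\le Cm^{-3}$. Chernoff's bound handles the sums of the $\eta_j$. The sum $\sum_{j<\bar k}Z_j$ has mean at least $2T-o(1)$ and fourth central moment $\mathcal O(m^{-2})$. A union bound gives $\mathbb P(G^c)\le Cm^{-2}$.

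For $\beta\in\mathbb R^3$, put $x_j=\beta^\top\psi_j$ and $\|\beta\|_k^2=\sum_{j<k}x_j^2=\beta^\top J_k\beta$. The matrices $k^{-1}\sum_{j<k}\phi(j/k)\phi(j/k)^\top$, $k\ge3$, are positive definite and have a positive definite limit. Also $c\le A\le C$ on $[0,\bar y]$. Hence
$$\|\beta\|_k^2=\Theta\big(k\,|\mathrm{diag}(1,y,y^2)\beta|^2\big),$$
and so
$$\max_{j<k}|x_j|\le C\|\beta\|_k/\sqrt k,\qquad |\beta|\le C\|\beta\|_k/\sqrt{my^5}. \tag{E.4}$$

The log-likelihood at $A+\beta^\top\phi$, minus that at $A$, is
$$\sum_{j<k}[\ln(1+x_j)-x_j]+\zeta_k^\top J_k^{1/2}\beta. \tag{E.5}$$
If $\|\beta\|_k\le c\sqrt k$, then all $|x_j|\le1/2$, and (E.5) is at most $-\|\beta\|_k^2/4+|\zeta_k|\|\beta\|_k$. This is negative when $4|\zeta_k|<\|\beta\|_k\le c\sqrt k$, a nonempty range on $G$ for large $m$. Concavity implies $\|\beta_k\|_k\le4|\zeta_k|$. With (E.4), this proves the first bound.

The first-order condition at $\beta_k$ reads
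$$J_k^{1/2}\beta_k-\zeta_k=J_k^{-1/2}\sum_{j<k}\psi_j\frac{x_j^2}{1+x_j}.$$
The matrix with columns $J_k^{-1/2}\psi_j$ has operator norm one. So the right side has norm at most $2\max_j|x_j|\,\|\beta_k\|_k\le C|\zeta_k|^2/\sqrt k$. ∎

## EC.4. Proof of Theorem 1

We choose constants $N$, $C_2$, $c_0\le1$ and $\delta_0$, in that order. Let $W=[N\delta,2N\delta]$. We enlarge $\mathcal P$ slightly so that it contains the pair $(p',q')$ below.

*Step 1: the fluid price under $\theta$ is at least $\delta$ on $W$.* Put $\rho_t=\rho(y_t,T-t)$ and $\omega_0=H/p$. If $\omega_0\le3/4$, then $\rho_0\ge\ln(4/3)$, and the claim follows from Lipschitz continuity when $\delta_0$ is small.

Otherwise $A(X)=ep\,\omega_0>2p$. Concavity gives $A(y)\ge p(1+y)$ on $[0,X]$, and so $y_t\ge3pt/4$. By Lemma 1 and (3.3), $\omega_0\le1+C\delta$. Hence, on $W$,
$$\ln(A(y_t)/H)\ge\ln(1+3pt/4)-C\delta\ge\delta,$$
provided $N$ is large and $\delta_0$ is small. By (3.4), $\rho_t\ge\delta$.

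*Step 2: the second instance.* Let $\epsilon=c_0(m\delta^5)^{-1/2}$. Since $m\delta^7\ge1$, we have $\epsilon\le\delta$. For small $\delta_0$ we also have $m\epsilon\ge c_0\sqrt m\ge1$. Set
$$m'=m+\lceil m\epsilon\rceil,\qquad p'=pm/m',\qquad q'=q-p+p'.$$
These parameters are within the stated distance of $\theta$, and $\Gamma(p',q')-\Gamma(p,q)=T^2(pq-p'q')>0$. If $\xi_{\theta'}$ is the new rate function, then
$$\tilde A(y):=\xi_{\theta'}(my)/m=A(y)+\kappa y^2,\qquad \kappa=q-q'm/m'=\Theta(\epsilon).$$

Let $\tilde y_t$ be the fluid path of $\theta'$, measured in units of $m$. Let $\tilde u^\circ_t$ be its effort and $\tilde\rho_t=\rho[\tilde A](\tilde y_t,T-t)$. By scale invariance, $\dot{\tilde y}_t=\tilde A(\tilde y_t)e^{-\tilde\rho_t^+}$. Gronwall's inequality gives $|\tilde y_t-y_t|\le C\epsilon t$ for $t\le2N\delta$.

At $(y,s)=(0,T)$, replacing $A$ by $\tilde A$ adds $T^2p\kappa$ to the constant term of (3.1). So $\partial\rho/\partial\kappa\le-c$ there, and by smoothness also in a fixed neighborhood. For small $\delta_0$, it follows that $\tilde\rho_t\le\rho_t-c\epsilon$ on $W$. Since $\rho_t\ge\delta\ge\epsilon$, we get $\rho_t^+-\tilde\rho_t^+\ge c\epsilon$. With $\|\cdot\|$ denoting the $L^2(W)$ norm,
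$$d^2:=\|u^\circ-\tilde u^\circ\|^2\ge c\,\delta\epsilon^2. \tag{E.6}$$

*Step 3: the instances are hard to distinguish.* Let $k=\lceil C_2\delta m\rceil$. The sales intensity is at most $Cm$. By Markov's inequality we can choose $C_2$ so that $\mathbb P_{\theta'}(D_{2N\delta}\ge k)\le1/4$ for every policy. For small $\delta_0$, $k\le m/2$.

Put $x_j=\kappa(j/m)^2/A(j/m)$. The Kullback–Leibler divergence between the two laws of $(Z_j)_{j<k}$ is
$$\sum_{j<k}[x_j-\ln(1+x_j)]\le C\epsilon^2m\delta^5=Cc_0^2 ,$$
where $C$ does not depend on $c_0$. By Pinsker's inequality, we can choose $c_0$ so that their total variation distance is at most $1/4$.

By (F), the event $\mathcal E=\{D_{2N\delta}<k,\ \|u-u^\circ\|\ge d/2\}$ depends only on these variables and the seed. Hence $\mathbb P_\theta(\mathcal E)+\mathbb P_{\theta'}(\mathcal E^c)\ge3/4$. On $\mathcal E^c$, either $D_{2N\delta}\ge k$ or $\|u-\tilde u^\circ\|\ge d/2$. Therefore
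$$\mathbb E_\theta\|u-u^\circ\|^2+\mathbb E_{\theta'}\|u-\tilde u^\circ\|^2\ge d^2/8 .$$
Lemma 2(b) and (E.6) give
$$2+\mathrm{Regret}_\theta+\mathrm{Regret}_{\theta'}\ge cm\delta\epsilon^2=c\,c_0^2\,\delta^{-4}.$$
Decreasing $\delta_0$ absorbs the additive constant. ∎

## EC.5. Proof of Theorem 2

*Step 1: local instances.* In units of $n$, the rate function of $(p',q',\mu n)$ has coefficients $(\mu p',\,q'-p',\,-q'/\mu)$. This map has Jacobian determinant $p+q\ne0$ at $(p,q,1)$. Fix $B_0\ge1$. For large $n$ and each $|h|\le B_0$, invert the map and round the market size to an integer. This gives an instance $\theta_h\in\mathcal N_n(CB_0)$ whose rate function satisfies
$$\xi_h(ny)/n=A(y)+\big(h/\sqrt n+\mathcal O(1/n)\big)^\top\phi(y),$$
with $\theta_0=(p,q,n)$. All limits below are uniform in $|h|\le B_0$.

Take policies within $o(1)$ of the infimum for $B=CB_0$, and pass to a subsequence attaining the limit inferior. We may assume that their regrets on $\mathcal N_n(B)$ are bounded, since otherwise there is nothing to prove.

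*Step 2: a price is an estimator.* Fix $t$ with $F<y_t<X$, and write $g=g(y_t)$. Let $\rho^h=\rho[\xi_h](D_t,T-t)$ and $S=\sqrt n(r_t-\rho^0)$. The statistic $S$ is a function of the history that does not involve $h$.

By Lemma 2(b), $D_t/n\to y_t$ in probability under $\theta_h$. Then (E.1) gives
$$\sqrt n(r_t-\rho^h)=S-g^\top h+o_{\mathbb P}(1).$$
With probability tending to one, $\rho^h>0$. The integrand of $L$ then equals $\xi_h(D_t)e^{-\rho^h}\chi(r_t-\rho^h)$, where $\chi(x)=1-e^{-x}(1+x)$. Moreover $\xi_h(D_t)e^{-\rho^h}/n\to H$ in probability.

The function $\chi$ increases away from zero on both sides, and $\chi(x)\sim x^2/2$ at zero. So, for any fixed $M$, the expected integrand of $L$ at time $t$ is at least
$$\tfrac H2\,\mathbb E_h\min\{(S-g^\top h)^2,M\}-o(1). \tag{E.7}$$

*Step 3: the Gaussian limit.* Fix $0<\epsilon<1-X$, and put $k=\lceil n(y_t+\epsilon)\rceil$ and $I=I(y_t+\epsilon)$. Replacing $S$ by $S\mathbf 1\{D_t<k\}$ changes (E.7) by $o(1)$. By (F), the new statistic depends only on the seed and $(Z_j)_{j<k}$.

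By (E.5), the log-likelihood ratio of these variables, for $\theta_h$ against $\theta_0$, is
$$h^\top U_n-\tfrac12h^\top Ih+o_{\mathbb P}(1),\qquad U_n=n^{-1/2}\sum_{j<k}\psi_j(1-\eta_j).$$
Under $\theta_0$, the central limit theorem gives $U_n\Rightarrow U\sim N(0,I)$.

Let $\nu=N(0,\sigma^2\mathrm{Id})$, and define the continuous nonnegative function
$$\Psi(U)=\inf_{x\in\mathbb R}\int_{|h|\le B_0}\min\{(x-g^\top h)^2,M\}\,e^{h^\top U-h^\top Ih/2}\,\nu(dh).$$
Change measure to $\theta_0$, minimize pointwise over the value of $S$, and apply Fatou's lemma for weak convergence. This yields
$$\liminf_n\int_{|h|\le B_0}\mathbb E_h\min\{(S-g^\top h)^2,M\}\,\nu(dh)\ge\mathbb E\Psi(U).$$

Removing the restriction $|h|\le B_0$ increases $\mathbb E\Psi(U)$ by at most $M\nu(|h|>B_0)$. The result is the Bayes risk for one observation from $N(Ih,I)$ with prior $\nu$. The posterior is normal with covariance $(I+\sigma^{-2}\mathrm{Id})^{-1}$, and its mean is optimal by symmetry and unimodality. With $\mathcal Z$ standard normal, we conclude that
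$$\mathbb E\Psi(U)\ge\mathbb E\min\big\{\mathcal Z^2g^\top(I+\sigma^{-2}\mathrm{Id})^{-1}g,\,M\big\}-M\nu(|h|>B_0).$$

*Step 4: integration over time.* By Lemma 2(c), the worst-case regret is at least $\int_{|h|\le B_0}L_{\theta_h}\,\nu(dh)-o(1)$. The same prior serves for every $t$. Apply Tonelli's theorem and Fatou's lemma, and substitute $dy=H\,dt$. The limit inferior of the worst-case regret is at least
$$\frac12\int_F^X\mathbb E\min\Big\{\mathcal Z^2g(y)^\top\big(I(y+\epsilon)+\sigma^{-2}\mathrm{Id}\big)^{-1}g(y),\,M\Big\}dy-M\nu(|h|>B_0).$$
Let $B_0\to\infty$. Then let $M,\sigma\to\infty$ and $\epsilon\downarrow0$. Monotone convergence gives (5.1). ∎

## EC.6. Proof of Theorem 3

Regret is always at most $Cm$, so we may take $m$ large. We write $y=k/m$.

*Step 1: prices on $G$.* At price zero, $t_k=\sum_{j<k}Z_j$. On $G$ this sum is $\Theta(k/m)$ for $\sqrt m\le k\le\bar k$. Since $kt_k^6$ increases with $k$, the first stage ends at an index in $[k_1,k_2]$, where $k_1$ and $k_2$ are deterministic and of order $m^{6/7}$.

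For $k_1\le k\le\bar k$, Lemma 3 gives $|\beta_k|\le Cm^{-1/14}$ on $G$. By the smoothness of $\rho$, for all $s\le T$,
$$|\rho[\hat\xi_k](k,s)-\rho(y,s)|\le\Delta_k:=C|\zeta_k|(my^5)^{-1/2}\le Cm^{-1/14}\quad\text{on }G. \tag{E.8}$$
So on $G$ all prices are at most a constant $\bar r$. If sale $k+1$ occurs, it follows that $t_{k+1}\le e^{\bar r}\sum_{j\le k}Z_j\le C(y+m^{-1/2})$. When $\Gamma\ge0$, (3.3) then gives
$$-\rho(y,T-t_{k+1})\ge c\Gamma-C(y+m^{-1/2})\quad\text{on }G. \tag{E.9}$$

*Step 2: loss per sale.* Let $\Lambda_k=e^r\ell(r,z(y,T-t_{k+1}))$, where $r$ is the price of sale $k+1$. Set $\Lambda_k=0$ if that sale does not occur.

Since $\ell$ is bounded, times with $r_t>\bar r$ contribute at most $Cm\,\mathbb P(G^c)$ to $L$. By the compensation formula, the rest of $L$ is $\mathbb E\int e^{r_t}\ell\,\mathbf 1\{r_t\le\bar r\}\,dD_t$, with $\ell$ evaluated just before each sale. The part of this expectation on $G^c$ is also at most $Cm\,\mathbb P(G^c)$. Thus
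$$L=\sum_{k<\bar k}\mathbb E[\mathbf 1_G\Lambda_k]+\mathcal O(1/m). \tag{E.10}$$

By Lemma 1,
$$e^r\ell(r,z)=\begin{cases}e^{r-\rho}-1-(r-\rho),&\rho\ge0,\\ (z-1)(e^r-1)+e^r-1-r,&\rho<0.\end{cases} \tag{E.11}$$
At $r=0$ this is at most $C(\rho^+)^2$. Now suppose $r=\hat\rho^+\le\bar r$ and $|\hat\rho-\rho|\le\Delta$. The first case is at most $C\Delta^2$. The second vanishes if $\hat\rho\le0$. Otherwise it is at most $C(|\rho|r+r^2)$, and $r+|\rho|\le\Delta$. In all cases,
$$e^r\ell(r,z)\le C\Delta^2\,\mathbf 1\{\Delta\ge-\rho\}. \tag{E.12}$$

*Step 3: proof of (a).* The moment bounds on $\zeta_k$ give, for $am\ge k_1$,
$$\sum_{am\le k<\bar k}\mathbb E\Delta_k^2\le Ca^{-4},\qquad \sum_{k_1\le k<\bar k}\mathbb E\Delta_k^8\le Cm^{-3}(k_1/m)^{-19}\le Cm^{-2/7}. \tag{E.13}$$
So the second stage contributes at most $Cm^{4/7}$ to (E.10). The first stage contributes at most $Ck_2$, which proves the bound $Cm^{6/7}$. If $\Gamma\ge0$, then (E.9) gives $\rho^+\le Cm^{-1/7}$ during the first stage. Its contribution is then at most $Ck_2m^{-2/7}\le Cm^{4/7}$.

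By (E.9), there are constants $c_1,C_1$ with the following property. If $\Gamma\ge C_1m^{-1/7}$, then $k_2\le c_1\Gamma m$, and on $G$ we have $-\rho\ge c\Gamma$ at every sale with $k\le c_1\Gamma m$. In this case the first stage contributes nothing. By (E.12) and (E.13),
$$\sum_{k\le c_1\Gamma m}\mathbb E[\mathbf 1_G\Lambda_k]\le C\Gamma^{-6}\sum_{k_1\le k<\bar k}\mathbb E\Delta_k^8\le C\Gamma^{-6}m^{-2/7}\le C\Gamma^{-4}. \tag{E.14}$$
The remaining sales contribute at most $C\Gamma^{-4}$, by (E.13). If instead $0\le\Gamma<C_1m^{-1/7}$, then $m^{4/7}\le C\Gamma^{-4}$ already. Lemma 2(a) completes the proof of (a), because $\Gamma$ is bounded on $\mathcal P$.

*Step 4: proof of (b).* Since $C^*$ is continuous, it suffices to consider a sequence with $m\to\infty$ along which $(p,q)$ converges to a point with $\Gamma>0$. Constants may now depend on that point. By (a), regret is bounded, so Lemma 2(c) lets us work with $L$.

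By (E.10) and (E.14), for a small fixed $y_*\in(0,F)$,
$$L=\int_{y_*}^{\bar y}\mathbb E\big[\mathbf 1_G\,m\Lambda_{\lfloor my\rfloor}\big]dy+o(1).$$
Put $k=\lfloor my\rfloor$. In this range $\mathbf 1_Gm\Lambda_k\le C|\zeta_k|^2$, so these variables are uniformly integrable with bounded means. Lemma 2(b) gives $\sup_t|Y_t-y_t|\to0$ in probability, and the fluid path has speed at least $c$. There are three cases.

- If $y>X$, sale $k+1$ occurs with probability tending to zero.
- If $y<F$, its time converges in probability to the fluid time, at which $\rho<0$. By (E.8) and (E.12), $\Lambda_k=0$ with probability tending to one.
- If $F<y<X$, the true and estimated values of $\rho$ are both positive with probability tending to one. Also $J_k/m\to I(y)$. By (E.1), Lemma 3 and (E.11),
$$m\Lambda_k=\tfrac12\big(g(y)^\top I(y)^{-1/2}\zeta_k\big)^2+o_{\mathbb P}(1).$$

The expectation tends to zero in the first two cases. In the third it tends to $\frac12g(y)^\top I(y)^{-1}g(y)$, since $\zeta_k$ has identity covariance. Finally $X<\bar y$, because $\int_0^Xdy/A\le T$. Dominated convergence gives $L\to C^*(p,q)$. ∎

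## EC.7. Proof of Corollary 1

Theorem 3(a) gives the upper bounds. For the lower bound in (a), apply Theorem 1 with $\delta=m^{-1/7}$, and note that $(p',q')\to(p,q)$ and $m'/m\to1$.

For (b), note that $\partial\Gamma/\partial p<0$. So for every small $\gamma\ge0$ there is a point with $\Gamma=\gamma$ in a fixed compact subset of the interior of $\mathcal P$. Apply Theorem 1 there with $m=n$. For small $\gamma_0$ and large $n_0$, both instances belong to the class. ∎

## EC.8. Proof of Proposition 1

Here $\Gamma\ge0.9\cdot3.5-e>0$, so uncapped Seed-MLE has bounded regret.

We claim that the fluid price stays below $1.9$. The function $A$ increases on $[0,0.48]$, so if $X\le0.48$ the price is at most $1$. Otherwise $H\ge X/T\ge0.048$, because $\dot y_t\le H$. Also $A\le(p+q)^2/(4q)\le0.318$. The price is then at most $\ln(0.318/0.048)<1.9$.

By (E.8), for large $m$ the uncapped price stays below $1.95$ on $G\cap\{\sup_t|Y_t-y_t|\le c\}$. By Lemmas 2(b) and 3, this event has probability $1-\mathcal O(1/m)$. The capped and uncapped policies coincide on it, and their revenue rates $\xi(D_t)r_te^{-r_t}$ lie in $[0,Cm]$. Their expected revenues therefore differ by $\mathcal O(1)$. Restricting the benchmark's prices can only lower its revenue. ∎

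## EC.9. Proof of Theorem 4

(a) The effort $u^\circ$ is $C$-Lipschitz. It is not constant, since $u^\circ_T=1/e$ and $A$ is not constant near $X$. By continuity in $(p,q)$ and compactness, its range is an interval $\mathcal U$ of length $l\ge c$.

Let $\mathcal S$ be any set of at most $K$ efforts. At least half of $\mathcal U$ lies at distance $l/(4K)$ or more from $\mathcal S$. As in the standard bound for scalar quantization,
$$\int_0^T\mathrm{dist}(u^\circ_t,\mathcal S)^2dt\ge c\int_0^T\mathrm{dist}(u^\circ_t,\mathcal S)^2|\dot u^\circ_t|\,dt\ge c\int_{\mathcal U}\mathrm{dist}(x,\mathcal S)^2dx\ge\frac c{K^2}.$$
Apply this on each sample path to the set of efforts used, and then use Lemma 2(b).

(b) Constants may now depend on $\alpha$. Consecutive revision indices have bounded ratio. So on $G$ the first stage still ends at an index of order $m^{6/7}$, and prices are still bounded by (E.8). Hence (E.9), (E.10) and the bounds for the first stage remain valid.

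In the second stage, let $k'$ be the last revision index at or before $k$. It is deterministic, with $k'\ge ck$ and $k-k'+1\le Cm^{1-1/\alpha}$. The posted price is $\hat\rho^+$, where $\hat\rho=\rho[\hat\xi_{k'}](k',T-t_{k'})$. On $G$,
$$|\hat\rho-\rho(k/m,T-t_{k+1})|\le\Delta_{k'}+V_k,\qquad V_k=\frac Cm\sum_{j=k'}^k(1+\eta_j).$$
By (E.12), considering which of $\Delta_{k'}$ and $V_k$ is larger,
$$\Lambda_k\le C\Delta_{k'}^2\mathbf 1\{2\Delta_{k'}\ge-\rho\}+CV_k^2\quad\text{on }G.$$
Since $k'\ge ck$, the variables $\Delta_{k'}$ satisfy (E.13). Step 3 of EC.6 therefore bounds the total expectation of the first terms by $C\min\{m^{4/7},\Gamma^{-4}\}$. Finally $\mathbb EV_k^2\le Cm^{-2/\alpha}$, so the second terms contribute at most $Cm^{1-2/\alpha}$. Lemma 2(a) completes the proof. ∎
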